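# When can a time-invariant stabilizing controller reproduce expert demonstrations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when finitely many demonstrations of a known, possibly underactuated, control-affine system can be reproduced exactly by a smooth, time-invariant, globally stabilizing controller. We assume throughout that the system has some smooth globally stabilizing controller. Reproduction is possible if the demonstrations are disjoint embedded arcs that avoid the origin, never move directly against that controller, and lie where the Lie algebra of the system has rank at least four. Their number and length are arbitrary. We then consider single-input feedback linearizable systems with a connected set of rest states, and convergent demonstrations of a smooth, locally stabilizing expert with no equilibrium besides the origin. Here reproduction is always possible in every dimension except three. In dimension three we give eight such demonstrations for which every sufficiently accurate, locally Lipschitz, time-invariant imitator has a trajectory that does not converge to the origin.

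## 1. Introduction

### 1.1. Motivation

Sultangazin, Pannocchi, Fraile and Tabuada [1] build a stabilizing controller for a feedback linearizable system with $n$ states out of $n+1$ demonstrations. These must be long enough and must stay affinely independent. The expert in [1] is a time-invariant state feedback, whereas the learned controller is periodic in time and needs a clock.

Can the clock be removed while keeping both stability and exact agreement with the demonstrations? If the expert is a smooth globally stabilizing feedback, it is itself such a controller, although an unknown one. But the expert in [1] need only stabilize locally. In practice the data may also come from several experts, or from a person who follows no feedback law. It is then unclear whether any controller meets both requirements. If none does, a richer class of time-invariant policies cannot remove the conflict between accuracy and stability.

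### 1.2. Related work

Stability-constrained fitting has been studied for linear [2] and polynomial [3] policies, where the fit is in general approximate. Fejlek and Ratschan [4] track demonstrations with a switching, time-dependent controller. Diffeomorphism-based methods [5, 6] deform a stable vector field to fit the data, and Liu, Lü and Zuazua [7] interpolate finitely many pairs of endpoints exactly by an autonomous flow. In [5–7] the vector field is not tied to an underactuated plant. For such a plant, a deformed closed-loop vector field is generally not realizable by feedback.

Obstructions are known when a controller is prescribed on a whole neighborhood of the origin [8]; see [9] for a survey of topological obstructions. Here it is prescribed only on finitely many arcs.

We use several earlier ideas. Obtaining a Lyapunov function from the absence of cycles is in the spirit of Sullivan [10], and we do it through the converse theorem of [11]. Lemma 3.2 is a variant, with its own proof, of Coron's theorem on generic feedback laws [12]. Section 5 draws on the forcing of solutions by a braided skeleton, as in Ghrist, van den Berg and Vandervorst [13]. It also draws on the splitting into positive and negative crossings found in holonomic knots [14, 15]. Our skeleton consists of finite arcs, all lying on trajectories that converge to the origin.

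### 1.3. Contributions

We assume that the system has a smooth globally stabilizing controller $k_0$, which is clearly necessary.

- Suppose the demonstrations are disjoint embedded arcs that avoid the origin, never move directly against $k_0$, and lie where the Lie rank is at least four. Then a smooth, time-invariant, globally stabilizing controller reproduces them (Theorem 3.5). No feedback linearizability, affine independence or minimum length is needed.
- For single-input feedback linearizable systems with a connected set of rest states and $n\ge4$, such arcs can be reproduced if and only if they satisfy a sign condition at the rest states (Theorem 4.2).
- For the same class and every $n\ne3$, convergent demonstrations of a smooth, locally stabilizing expert without other equilibria can always be reproduced (Theorem 4.3). For $n=3$ this is false, even if a small error is allowed (Theorem 5.2). The threshold four in the first result is therefore sharp.

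## 2. Problem statement and preliminaries

### 2.1. Notation and basic definitions

Smooth means $C^\infty$. A *Lyapunov function* for a vector field $X$ on an open set $\Omega\ni0$ is a smooth positive definite $V:\Omega\to\mathbb R$ with compact sublevel sets and $dV\cdot X<0$ on $\Omega\setminus\{0\}$. We use four known facts.

**(F1)** If the origin is asymptotically stable for a smooth vector field, there is a Lyapunov function on its region of attraction [16].

**(F2)** Let $F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose the origin is Lyapunov stable for $\dot x\in F(x)$, and the solutions starting in any bounded set are uniformly bounded and converge uniformly to $0$. Then there is a smooth, proper, positive definite $V$ with $dV(x)\cdot y<0$ for all $x\neq0$ and $y\in F(x)$ [11, Theorem 1.2].

**(F3)** An asymptotically stable equilibrium of a smooth vector field on $\mathbb R^n$ has index $(-1)^n$ [17, §52].

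**(F4)** Let $O\subset[0,1]\times\mathbb R$ be bounded and relatively open, with slices $O_\lambda$. Let $H:\overline O\to\mathbb R$ be continuous with no zero on $\overline O\setminus O$. Then $\deg(H(\lambda,\cdot),O_\lambda,0)$ is independent of $\lambda$. It is odd if $0\in O_\lambda=-O_\lambda$ and $H(\lambda,\cdot)$ is odd [18].

### 2.2. Problem statement

Consider the smooth system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0)=0. \tag{1}$$
Its *Lie rank* at $x$ is the dimension of the space of values at $x$ of the Lie algebra generated by $f$ and the columns $g_1,\dots,g_m$ of $g$. Its set of *rest states* is $\mathcal E=\{x: f(x)\in\operatorname{im}g(x)\}$.

A *controller* is a time-invariant map $k:\mathbb R^n\to\mathbb R^m$. We write $X_k=f+gk$ and denote its flow by $\varphi^k_t$. The controller is *globally stabilizing* if the origin is globally asymptotically stable for $X_k$.

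**Standing assumption.** System (1) has a smooth globally stabilizing controller $k_0$. We fix a Lyapunov function $V_0$ for $X_{k_0}$ on $\mathbb R^n$.

Let $\mathcal D=\{(x^i,u^i)\}_{i=1}^M$ be a set of demonstrations, that is, smooth solutions of (1) on intervals $[0,T_i]$ with $T_i>0$. A controller $k$ *reproduces* $\mathcal D$ if $k(x^i(t))=u^i(t)$ for all $i$ and $t$. We seek a smooth globally stabilizing controller that reproduces $\mathcal D$.

We call $\mathcal D$ *simple* if the curves $x^i$ are injective, have nonvanishing velocity, avoid the origin, and have pairwise disjoint images. We say that $\mathcal D$ *opposes* $k$ if some $\dot x^i(t)$ is a negative multiple of $X_k(x^i(t))$. This can happen only at a rest state.

**Remark 2.1.** Little is lost by assuming simplicity. Suppose a smooth controller reproduces $\mathcal D$, makes the origin asymptotically stable, and has the demonstrations in its region of attraction. Discard the constant demonstration at the origin, and replace the demonstrations on each orbit by one segment covering them. The resulting set is simple.

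## 3. Learning a time-invariant controller when the Lie rank is at least four

Suppose we copy the expert in a thin tube around the demonstrations and use $k_0$ elsewhere. A trajectory might leave the tube, re-enter it at an earlier point, and repeat this forever. The trajectories leaving the demonstrations form a surface. Given four independent directions, we can move this surface off the demonstrations using feedback alone.

Throughout this section, $\mathcal D$ is simple, does not oppose $k_0$, and visits only states of Lie rank at least four.

### 3.1. Expert demonstrations and their chords

Translate the time intervals so that they are disjoint, and let $J\subset\mathbb R$ be their union. The demonstrations form one smooth embedding $\gamma:J\to\mathbb R^n\setminus\{0\}$, with image $\Gamma$. Both $\gamma$ and $\gamma^{-1}$ are Lipschitz.

Choose $0<c_1<c_1'<c_2'<c_2$ with $V_0(\Gamma)\subset(c_1',c_2')$. An *$\varepsilon$-perturbation* is a controller
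$$k=k_0+\omega\circ V_0,$$
where $\omega:\mathbb R\to\mathbb R^m$ is smooth, is supported in $(c_1,c_2)$, and satisfies $\sup\|\omega\|<\varepsilon$. For small $\varepsilon$ there are $L,\mu>0$ such that every $\varepsilon$-perturbation satisfies
$$\|X_k\|\le L,\qquad dV_0\cdot X_k\le-\mu\qquad\text{on }\{c_1\le V_0\le c_2\}. \tag{2}$$
We consider only such $\varepsilon$. Then $V_0$ is a Lyapunov function for every $\varepsilon$-perturbation.

A *chord* of $k$ is a triple $(s,s',\tau)\in J\times J\times(0,\infty)$ with $\varphi^k_\tau(\gamma(s))=\gamma(s')$. By (2), every chord has $\tau\le\bar\tau:=(c_2-c_1)/\mu$. We first show that short chords move forward along the demonstrations.

**Lemma 3.1.** *There are $\varepsilon,\delta,c>0$ such that, for every $\varepsilon$-perturbation $k$, the set $\mathcal D$ does not oppose $k$, and every chord of $k$ with $\tau\le\delta$ satisfies $s'-s\ge c\tau$.*

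*Proof.* The first claim follows from compactness of $J$. If the second fails, there are perturbations $k_\nu\to k_0$, converging uniformly, and chords with $\tau_\nu\to0$ and $(s'_\nu-s_\nu)/\tau_\nu<1/\nu$. These quotients are bounded, because $\|\gamma(s'_\nu)-\gamma(s_\nu)\|\le L\tau_\nu$.

Along a subsequence, $s_\nu$ and $s_\nu'$ tend to some $s$, and the quotients tend to some $\ell\le0$. Dividing $\gamma(s'_\nu)-\gamma(s_\nu)$ by $\tau_\nu$ and passing to the limit gives $X_{k_0}(\gamma(s))=\ell\dot\gamma(s)$. The left side is nonzero, so $\ell<0$. Thus $\mathcal D$ opposes $k_0$, a contradiction. ∎

Fix these constants. Decrease $\delta$ so that, for every $\varepsilon$-perturbation, trajectories starting on $\Gamma$ stay in $\{c_1'<V_0<c_2'\}$ during $[0,\delta]$.

### 3.2. Constructing the learned controller

The linearization along a closed-loop trajectory may reach fewer directions than the Lie rank suggests. A first perturbation repairs this.

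**Lemma 3.2.** *There is an $\varepsilon$-perturbation $k$ such that, for every $x\in\Gamma$, the vectors*
$$X_k(x),\qquad D\varphi^k_t(x)^{-1}g_i(\varphi^k_t(x))\quad(0\le t\le\delta,\ 1\le i\le m) \tag{3}$$
*span a space of dimension at least four.*

*Proof.* Choose distinct $a_l\in(c_1',c_2')$ and indices $i(l)$, for $l\ge2$, so that $\{a_l:i(l)=i\}$ is dense in $(c_1',c_2')$ for every $i$. With $e_i$ the standard basis of $\mathbb R^m$, put
$$\omega=\varepsilon\sum_{l\ge2}2^{-l}e_{i(l)}\mathbf 1_{[a_l,c_2')}.$$
This function has one-sided limits everywhere, and at $a_l$ exactly its $i(l)$-th component jumps. Mollifying at scales tending to zero gives $\varepsilon$-perturbations $k_\nu=k_0+\omega_\nu\circ V_0$.

Suppose each $k_\nu$ fails at some point of $\Gamma$. Let $x_\nu(t)$ be its trajectory from that point, and choose $n-3$ orthonormal covectors annihilating (3). Transport any one of them by $p_\nu(t)=p_\nu(0)(D\varphi^{k_\nu}_t)^{-1}$. Then $p_\nu g_i=0$ and $p_\nu X_{k_\nu}=0$ on $[0,\delta]$. In particular, the derivative of $k_\nu$ drops out of the adjoint equation. So $(x_\nu,p_\nu)$ solves
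$$\dot x=f+gu,\qquad \dot p=-p\Big(Df+\sum_iu_iDg_i\Big),\qquad pf=pg_1=\dots=pg_m=0, \tag{4}$$
with the uniformly bounded inputs $u=k_\nu(x_\nu)$.

By the Arzelà–Ascoli theorem, $x_\nu$ and all $n-3$ covectors converge uniformly along a subsequence. By (2), $V_0$ strictly decreases along the limit $x(t)$. Hence the inputs converge, except at countably many times, to
$$u(t)=k_0(x(t))+\omega(V_0(x(t))).$$
By dominated convergence, each limit $(x,p)$ solves (4) with this input. For every $i$, there is a dense set of times in $(0,\delta)$ at which only $u_i$ jumps.

Let $Y$ be a smooth vector field with $pY(x)\equiv0$. Differentiating gives
$$p[f,Y]+\sum_iu_i\,p[g_i,Y]=0\quad\text{almost everywhere}.$$
Comparing one-sided limits at the jumps shows that $p[g_i,Y]$ vanishes on a dense set, and hence everywhere. Then $p[f,Y]\equiv0$ too. By induction, $p(0)$ annihilates all iterated brackets at $x(0)\in\Gamma$. There are $n-3$ orthonormal such covectors, so the Lie rank there is at most three, a contradiction. ∎

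A second perturbation removes the long chords.

**Lemma 3.3.** *There is an $\varepsilon$-perturbation $k_1$ with no chord of duration $\tau\ge\delta$.*

*Proof.* Take $k$ from Lemma 3.2. For smooth $\beta_1,\dots,\beta_N:\mathbb R\to\mathbb R^m$ supported in $(c_1,c_2)$, set
$$k^\lambda=k+\sum_l\lambda_l\,\beta_l\circ V_0,\qquad E(\lambda,s,s',\tau)=\varphi^{k^\lambda}_\tau(\gamma(s))-\gamma(s').$$
At $\lambda=0$, with $x(t)=\varphi_t^k(\gamma(s))$, we have
$$(D\varphi^k_\tau)^{-1}\partial_\tau E=X_k(\gamma(s)),\qquad (D\varphi^k_\tau)^{-1}\partial_{\lambda_l}E=\int_0^\tau(D\varphi^k_t)^{-1}g(x(t))\,\beta_l(V_0(x(t)))\,dt.$$

Fix $s$ and $\tau\ge\delta$. Since $V_0(x(t))$ has negative derivative, $\beta_l(V_0(x(t)))$ can be any smooth function supported in $(0,\delta)$. The integral can therefore approximate any vector of the second kind in (3). So finitely many $\beta_l$ make $D_{(\lambda,\tau)}E$ have rank at least four at this point. By compactness of $J\times[\delta,\bar\tau]$, one finite family does so for all $s,s'\in J$, all $\tau\in[\delta,\bar\tau]$, and all small $\lambda$.

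Extend $\gamma$ smoothly past the ends of $J$. Near each zero of $E$ in this range, the zero set lies in a manifold of dimension $N+3-4=N-1$. Its projection to $\lambda\in\mathbb R^N$ has measure zero. Take $k_1=k^\lambda$ with $\lambda$ small and outside this projection. ∎

Let $\tilde k$ be any smooth controller that reproduces $\mathcal D$. One exists because $\gamma$ is an embedding, and it need not be stabilizing. The learned controller is
$$\widehat k=(1-\chi)k_1+\chi\tilde k, \tag{5}$$
where $\chi:\mathbb R^n\to[0,1]$ is smooth and equals $1$ on $\Gamma$.

### 3.3. Stability of the learned controller

**Lemma 3.4.** *There is a Lyapunov function $V$ for $X_{k_1}$ on $\mathbb R^n$ such that $dV(\gamma(s))\cdot\dot\gamma(s)<0$ for all $s\in J$.*

*Proof.* Define $F(x)=\{X_{k_1}(x)\}$ off $\Gamma$, and
$$F(\gamma(s))=\operatorname{conv}\{X_{k_1}(\gamma(s)),\dot\gamma(s)\}.$$
This map is locally bounded and has closed graph, so it is upper semicontinuous. It suffices to check the remaining hypotheses of (F2).

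The set of $(s,\ell)$ with $\ell\dot\gamma(s)\in F(\gamma(s))$ is compact. On it $\ell>0$, because $\mathcal D$ does not oppose $k_1$. Decreasing $c$, we may assume $\ell\ge c$ there. By Lemmas 3.1 and 3.3, every chord of $k_1$ satisfies $s'-s\ge c\tau$.

Let $x$ solve $\dot x\in F(x)$ on a compact interval, and suppose $Z=\{t:x(t)\in\Gamma\}$ is nonempty. Put $s(t)=\gamma^{-1}(x(t))$ on $Z$, and interpolate linearly across the gaps of $Z$. This gives a Lipschitz function on $[\min Z,\max Z]$.

Each gap is a chord, so $\dot s\ge c$ on it. At almost every $t\in Z$ we have $\dot s\,\dot\gamma(s)=\dot x\in F(\gamma(s))$, so again $\dot s\ge c$. Consequently
$$\max Z-\min Z\le T^*:=(\operatorname{diam}J)/c.$$

Off $\Gamma$, the function $V_0$ does not increase. Hence $V_0(x(t))\le\max\{V_0(x(0)),c_2\}$, which gives uniform boundedness. On $\{V_0<c_1\}$ the inclusion is $\dot x=X_{k_1}(x)$, which gives Lyapunov stability.

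For $R\ge c_2$, choose $T_R$ so that the flow of $X_{k_1}$ takes $\{V_0\le R\}$ into $\{V_0<c_1\}$ within time $T_R$. A solution starting in $\{V_0\le R\}$ first meets $\Gamma$ by time $T_R$, or never does. It therefore lies in $\{V_0<c_1\}$ from time $2T_R+T^*$ on. Uniform convergence follows. ∎

**Theorem 3.5.** *Let $k_0$ be a smooth globally stabilizing controller for (1). Let $\mathcal D$ be a simple set of demonstrations that does not oppose $k_0$, and suppose the Lie rank is at least four on $\Gamma$. Then $\Gamma$ has a neighborhood $\mathcal N$ such that, whenever $\chi$ is supported in $\mathcal N$, the smooth time-invariant controller (5) reproduces $\mathcal D$ and is globally stabilizing.*

*Proof.* Take $V$ from Lemma 3.4, and let $\mathcal N=\{x:dV\cdot X_{\tilde k}(x)<0\}$. This open set contains $\Gamma$ and does not contain $0$. Thus $X_{\widehat k}(0)=0$, and away from the origin
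$$dV\cdot X_{\widehat k}=(1-\chi)\,dV\cdot X_{k_1}+\chi\,dV\cdot X_{\tilde k}<0.$$
Finally, $\widehat k=\tilde k$ on $\Gamma$. ∎

**Remark 3.6.** Nothing was assumed about the stability of the expert. Under the standing assumption and the rank condition, a simple set of demonstrations that avoids $\mathcal E$ can never refute the hypothesis that the expert is globally stabilizing, however long or erratic the demonstrations are.

**Remark 3.7.** If $g$ has rank at least three on $\Gamma$, the hypothesis of non-opposition can be dropped. Replace $k_0$ by a perturbation with $\omega$ equal to a small constant $\lambda$ on $V_0(\Gamma)$. The equation $X_{k_0}(\gamma(s))+g(\gamma(s))\lambda=-\ell\dot\gamma(s)$ imposes at least three independent conditions on $(\lambda,s,\ell)$. For almost every $\lambda$ it has no solution.

**Remark 3.8.** The region of attraction of an asymptotically stable equilibrium is diffeomorphic to $\mathbb R^n$ [19]. If $k_0$ is only locally stabilizing, the theorem therefore applies with its region of attraction as the state space. In either case the theorem is qualitative: it bounds neither the width of $\mathcal N$ nor the derivative of $\widehat k$.

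## 4. Learning a time-invariant controller for feedback linearizable systems

### 4.1. Feedback linearization and rest states

In this section we assume the following.

**(A)** The system has one input and is feedback linearizable on its state space, and $\mathcal E$ is connected.

As in [1], feedback linearizability means that a diffeomorphism $z=\Phi(x)$ onto an open subset of $\mathbb R^n$, with $\Phi(0)=0$, and an input change $v=a(z)+b(z)u$, with $b\ne0$, transform (1) into
$$\dot z_1=z_2,\quad\dots,\quad\dot z_{n-1}=z_n,\quad\dot z_n=v.$$
The Lie rank is $n$ everywhere, and $\mathcal E=\{z_2=\dots=z_n=0\}$. If $\Phi$ is onto $\mathbb R^n$, both connectedness of $\mathcal E$ and the standing assumption are automatic.

Call a smooth controller an *admissible expert* if the origin is asymptotically stable and is the only equilibrium of the closed loop.

**Lemma 4.1.** *Under (A), an admissible expert $v=\kappa(z)$ satisfies $z_1\kappa(z)<0$ on $\mathcal E\setminus\{0\}$.*

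*Proof.* The function $\kappa$ has a constant nonzero sign on each of the two components of $\mathcal E\setminus\{0\}$. Interpolating linearly between $\kappa$ and whichever of $\pm z_1$, $\pm z_1^2$ has the same signs creates no new equilibrium. The index at the origin is $0$ for $\pm z_1^2$, is $(-1)^{n-1}$ for $z_1$, and is $(-1)^n$ for $-z_1$. Now apply (F3). ∎

### 4.2. Arbitrary demonstrations

**Theorem 4.2.** *Suppose (1) satisfies (A) and the standing assumption, and $n\ge4$. A simple set of demonstrations is reproduced by a smooth globally stabilizing controller if and only if*
$$z_1^i(t)\,v^i(t)<0\quad\text{whenever}\quad z^i_2(t)=\dots=z^i_n(t)=0. \tag{6}$$

*Proof.* Necessity is Lemma 4.1. Conversely, at a rest state the velocity is $(0,\dots,0,v)$. By (6) and Lemma 4.1, the demonstrations and $k_0$ give $v$ the same sign there. So $\mathcal D$ does not oppose $k_0$, and Theorem 3.5 applies. ∎

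### 4.3. Demonstrations by a locally stabilizing expert

**Theorem 4.3.** *Suppose (1) satisfies (A) and the standing assumption, and $n\neq3$. Let $\mathcal D$ be generated by an admissible expert $k$ and lie in its region of attraction. Then a smooth globally stabilizing controller reproduces $\mathcal D$.*

*Proof.* For $n\ge4$, combine Remark 2.1, Lemma 4.1 and Theorem 4.2. For $n=1$, the expert is globally stabilizing by Lemma 4.1.

Let $n=2$, and let $\Gamma$ be the set of demonstrated states. Take a Lyapunov function $W$ for $X_k$ from (F1). Choose a sublevel set $D$ of $W$ with $\Gamma\subset\operatorname{int}D$, and a sublevel set $B$ of $V_0$ with $D\subset\operatorname{int}B$. Form a smooth pointwise convex combination of $k$ and $k_0$ that equals $k$ on $D$ and equals $k_0$ outside $\operatorname{int}B$. Write it as $v=\kappa_1(z)$. By Lemma 4.1, its only equilibrium is the origin.

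Choose a regular value $y$ of $z_1$ on $\partial D\cup\partial B$, so close to $0$ that the line $z_1=y$ meets $D\cap\{z_2>0\}$. Let $(y,p_1)$ be the highest point of $D$ on this line, and $(y,p_2)$ the first point of $\partial B$ above it. Then $\partial W/\partial z_2>0$ at the first point, and $\partial V_0/\partial z_2>0$ at the second.

For small $\eta>0$, the segment $I=\{y\}\times[p_1-\eta,p_2]$ has its lower end in $\operatorname{int}D$. It also has a neighborhood $R\subset\{z_2>0\}\setminus\Gamma$ such that
$$\partial W/\partial z_2>0\ \text{ on }R\cap D,\qquad \partial V_0/\partial z_2>0\ \text{ on }R\setminus\operatorname{int}B.$$
Take a smooth $\beta\ge0$, compactly supported in $R$ and equal to $1$ near $I$, and set $v=\kappa_1-N\beta$ with $N>0$. This controller reproduces $\mathcal D$ and has no new equilibrium. The function $W$ still strictly decreases on $D\setminus\{0\}$, and $V_0$ does so outside $\operatorname{int}B$. After rescaling time by $N$, the vector field tends to $-\beta\,\partial_{z_2}$ as $N\to\infty$. For large $N$, every trajectory that meets $I$ therefore enters $D$.

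All forward trajectories are bounded. If one does not converge to $0$, the Poincaré–Bendixson theorem gives a periodic orbit. It lies in $\operatorname{int}B$, misses $D\cup I$, and encloses the origin, which is the only equilibrium. But the union of $D$, $I$ and the backward trajectory from $(y,p_2)$ is connected, is unbounded in the state space, contains the origin, and misses this orbit. This is a contradiction. ∎

## 5. Demonstrations that cannot be learned in dimension three

### 5.1. The system

Consider an oscillator with a saturating actuator:
$$\dot x_1=x_2,\qquad\dot x_2=-x_1+\tanh x_3,\qquad\dot x_3=u. \tag{7}$$
It satisfies (A), with $\Phi(x)=(x_1,x_2,-x_1+\tanh x_3)$ and $\mathcal E=\{x_2=0,\ x_1=\tanh x_3\}$. The controller $k_0=-x_2-x_3$ is globally stabilizing. This follows from LaSalle's principle, since $\frac12(x_1^2+x_2^2)+\log\cosh x_3$ has derivative $-x_3\tanh x_3$.

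Write $x_1=r\sin\theta$, $x_2=r\cos\theta$ and $a=\tanh x_3$. Then $\dot r=a\cos\theta$ and $\dot\theta=1-a\sin\theta/r$. For every input,
$$\tfrac12<\dot\theta<\tfrac32,\qquad |dr/d\theta|<2\qquad\text{when }r\ge2. \tag{8}$$
On $\{r>1\}$ define
$$\rho=10(r-10),\qquad\sigma=\frac{10\,ra}{r-a\sin\theta}.$$
Since $\partial\sigma/\partial a>0$, the variables $(\theta,\rho,\sigma)$ are coordinates there. For each $(\theta,r)$, the range of $\sigma$ contains $[-5,5]$.

We lift $\theta$ to $\mathbb R$ and use it as the independent variable. Under a locally Lipschitz controller, $w=(\rho,\sigma)$ then satisfies
$$\rho'=\sigma\cos\theta,\qquad\sigma'=G(\theta,w), \tag{9}$$
with $G$ locally Lipschitz and $2\pi$-periodic in $\theta$. Conversely, every smooth curve in this coordinate domain with $\rho'=\sigma\cos\theta$ is a trajectory of (7), with input $u=\dot x_3$.

### 5.2. Expert demonstrations

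Let $\psi(\theta)=\int_0^\theta t\cos^2t\,dt$. This function is even and increasing on $[0,\infty)$, with
$$\psi(\pi/2)=\frac{\pi^2}{16}-\frac14>\frac14,\qquad\psi(\pi)=\frac{\pi^2}4.$$
Put $h_j=1/10$ for even $j$ and $h_j=1/8$ for odd $j$. For $\alpha=(j,e,d)$, with $j\in\mathbb Z$, $e=\pm1$ and $d\in\{h_j,-2h_j\}$, define the *strand* $w_\alpha$ by
$$\rho=e\big(\psi(\theta-j\pi)+d\big),\qquad\sigma=e(\theta-j\pi)\cos\theta,\qquad|\theta-j\pi|\le\pi. \tag{10}$$
Each strand satisfies $\rho'=\sigma\cos\theta$.

The strands are pairwise disjoint. Indeed, suppose $(j,e,d)$ and $(j',e',d')$ meet at $\theta$.

- If $\cos\theta=0$, then $\psi(\pi/2)+d>0$ forces $e=e'$ and $d=d'$. The value of $d$ determines the parity of $j$, and $|j-j'|\le1$, so $j=j'$.
- If $\cos\theta\ne0$ and $e=e'$, comparing $\sigma$ gives $j=j'$. Comparing $\rho$ then gives $d=d'$.
- If $\cos\theta\neq0$ and $e=-e'$, then $\theta=(j+j')\pi/2$, so $j$ and $j'$ have the same parity. Comparing $\rho$ gives $d+d'\in\{0,-\pi^2/2\}$. This is impossible, since $d+d'\in\{2h_j,-h_j,-4h_j\}$.

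Modulo translation of $\theta$ by $2\pi$ there are eight strands. Extend them slightly at both ends by the same formulas. They form a simple set $\mathcal D_*$ of eight demonstrations of (7), which avoids $\mathcal E$.

**Lemma 5.1.** *The set $\mathcal D_*$ is generated by an admissible expert and lies in its region of attraction.*

*Proof.* Prolong each demonstration briefly, with bounded input, so that its input equals $k_0(x)$ on a final interval. The set remains simple, because $\theta$ keeps increasing. We now continue the curves to the origin, one at a time.

Let $C$ be the union of $\mathcal E$ and all curves drawn so far, and let $p$ be the next endpoint. For small $\tau$, the points $\varphi^{k_0}_t(p)$ with $0<t\le\tau$ miss $C$. The linearization along this segment is controllable, by feedback linearizability. Consider small perturbations $k_0+\omega\circ V_0$ that act only on a middle portion of the segment. As in Lemma 3.3, the states they reach at time $\tau$ fill a neighborhood of $\varphi_\tau^{k_0}(p)$, and the perturbed segments still miss $C$.

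The points whose $X_{k_0}$-orbit meets $C$ form a null set, being a countable union of smooth images of two-dimensional sets. Steer to a point outside this set, and then follow $k_0$. The continuation avoids $C$ and converges to $0$. It is injective because $V_0$ decreases along it.

The eight completed curves form a closed embedded submanifold with boundary of $\mathbb R^3\setminus\mathcal E$. Along them, $u-k_0(x)$ has compact support. Extend it to a smooth function compactly supported in $\mathbb R^3\setminus\mathcal E$, and add this function to $k_0$. The resulting controller generates the completed curves. It equals $k_0$ near $\mathcal E$, so it is admissible. ∎

### 5.3. Failure of global stability

**Theorem 5.2.** *There is $\varepsilon_*>0$ with the following property. Let $k$ be a locally Lipschitz time-invariant controller for (7). Suppose that, for each demonstration $x^i$ in $\mathcal D_*$, some closed-loop solution stays within $\varepsilon_*$ of $x^i(t)$ for all $t\in[0,T_i]$. Then some closed-loop solution does not converge to the origin.*

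*Proof.* Choose $0<\eta<1/100$ so that distinct strands (10) are more than $4\eta$ apart at every common $\theta$. For small $\varepsilon_*$, the hypothesis gives solutions $w^0_\alpha$ of (9) within $\eta$ of $w_\alpha$, on the same intervals. Let $\Lambda$ be the segment in the plane $\theta=0$ joining the two points $w^0_{(0,\pm1,h_0)}(0)$.

Suppose all closed-loop solutions exist for $t\ge0$ and converge to $0$. We will show that, for every $N\geq1$, some solution starting in $\Lambda$ has $r>2$ for $0\le\theta\le N\pi$. By (8), the nested compact sets
$$\{x\in\Lambda: r(\varphi_t^k(x))\ge2\text{ for }0\le t\le N\}$$
are then nonempty. A point in their intersection gives a contradiction.

*Step 1: deforming the equation to an odd one.* Fix $N$. Let $K$ consist of the strands $w^0_\alpha$ and of the states with $r\ge2$ reached from $\Lambda$ within time $2N\pi$. This is a compact subset of $\{r>1\}$. Multiplying $G$ by a cutoff gives a bounded Lipschitz function $G_0$ on $\mathbb R\times\mathbb R^2$ that equals $G$ on $K$.

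For $\lambda\in[0,1]$, set $w_\alpha^\lambda=(\rho_\alpha^\lambda,\sigma_\alpha^\lambda)=(1-\lambda)w_\alpha^0+\lambda w_\alpha$. Let $\chi$ be a smooth even function on $\mathbb R^2$, equal to $1$ on the ball of radius $\eta$ and supported in the ball of radius $2\eta$. On each interval $[j\pi,(j+1)\pi]$ define
$$G_\lambda(\theta,w)=(1-\lambda)G_0(\theta,w)+\sum_\alpha\chi\big(w-w_\alpha(\theta)\big)\Big[(\sigma_\alpha^\lambda)'(\theta)-(1-\lambda)G_0\big(\theta,w_\alpha^\lambda(\theta)\big)\Big],$$
summing over the eight strands defined there. At $\lambda=0$ the brackets vanish, so the notation is consistent. At $\lambda=1$ the function is odd in $w$.

Solutions of
$$\rho'=\sigma\cos\theta,\qquad\sigma'=G_\lambda(\theta,w) \tag{11}$$
exist on $[0,N\pi]$, are unique, and depend continuously on $\lambda$ and $w(0)$. Every $w^\lambda_\alpha$ is a solution. We consider the initial conditions
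$$w(0)=\tfrac{1+s}2\,w^\lambda_{(0,1,h_0)}(0)+\tfrac{1-s}2\,w^\lambda_{(0,-1,h_0)}(0),\qquad s\in\mathbb R. \tag{12}$$

*Step 2: recording crossings.* Put $A_j^e=e\rho^\lambda_{(j,e,-2h_j)}$ and $B_j^e=e\rho^\lambda_{(j,e,h_j)}$. These are within $\eta$ of $\psi(\theta-j\pi)-2h_j$ and $\psi(\theta-j\pi)+h_j$, respectively. Call a solution of (11) *confined* if
$$e\rho(j\pi)\le B_j^e(j\pi)\qquad(0\le j\le N,\ e=\pm1). \tag{13}$$
A confined solution satisfies $|\rho(j\pi)|\le h_j+\eta$.

Fix $e$ and $j,j'\in\{0,\dots,N\}$ with $|j-j'|=1$. Abbreviate $A=A_j^e$ and $B=B_j^e$. Let $\sigma_A,\sigma_B$ be $e$ times the $\sigma$-components of the corresponding strands. Define
$$\xi=\frac{e\rho-A}{B-A},\qquad\zeta=\frac{e\sigma-\sigma_A-\xi(\sigma_B-\sigma_A)}{B-A},\qquad\text{so that}\quad\xi'=\zeta\cos\theta. \tag{14}$$
For each $\theta$, this invertible change of variables sends the two strands to $(0,0)$ and $(1,0)$.

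Follow a confined solution from $\theta=j\pi$ to $\theta=j'\pi$, which may be backward in $\theta$. The path $(\xi,\zeta)$ starts in $\{0<\xi\le1\}$. It ends in $\{\xi<0\}$, since $A(j'\pi)>2$. The solution is therefore neither of the two strands. By uniqueness, its path stays in
$$\Pi=\mathbb R^2\setminus\{(0,0),(1,0)\}.$$

The lines $\xi=0$ and $\xi=1$ meet $\Pi$ in four open rays, which separate three convex regions. Thus $\Pi$ is homotopy equivalent to a graph with a vertex for each region and an edge for each ray. The oriented crossings of a path form a word. The reduced word determines, and is determined by, the homotopy class of the path with its ends kept in their regions.

On the first half of the interval, $\cos\theta$ has a fixed sign. By (14), each ray can then be crossed in only one direction, which we call positive. On the second half, all crossings are negative. At the midpoint the path can touch a ray but cannot cross it, since $\xi$ then has a strict extremum. All contacts are isolated.

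The word therefore consists of positive letters followed by negative letters. Reduction can only cancel a suffix of the positive part against a prefix of the negative part. We conclude:

(∗) *If the reduced word is a single positive letter, that letter is the first crossing of the path.*

Call a solution *good* if all inequalities (13) are strict and, for every $(j,j',e)$, its reduced word is a single positive letter. This letter leads from $\{0<\xi<1\}$ to $\{\xi<0\}$. By (∗), each path of a good solution crosses $\xi=0$ before it can cross $\xi=1$.

*Step 3: limits of good solutions.* Let $O$ be the set of $(\lambda,s)$ for which the solution of (11)–(12) is good. It is relatively open and lies in $[0,1]\times(-1,1)$. Put $H(\lambda,s)=\rho(N\pi)$. We claim that $H$ has no zero on $\overline O\setminus O$.

Take a limit of good solutions, and suppose it has $\rho(N\pi)=0$. It is confined, so its paths lie in $\Pi$. Suppose equality holds in (13) for some $j$ and $e$. Then $j\ne N$, because $B_N^e(N\pi)>0$. Also $j\ne0$, because otherwise $s=\pm1$ and the solution would start on a strand. So both $j'=j-1$ and $j'=j+1$ are available.

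At $\theta=j\pi$ we have $\xi=1$ and $\zeta\ne0$, hence $\xi'\neq0$. For one choice of $j'$, the path immediately enters $\{\xi>1\}$. The corresponding paths of nearby good solutions then cross $\xi=1$ before $\xi=0$, which contradicts Step 2.

All inequalities (13) are therefore strict. The paths of the limit are then homotopic to those of nearby good solutions, so the limit is good. This proves the claim.

*Step 4: the degree.* At $\lambda=1$ the equation is odd, and $w\mapsto-w$ exchanges the two values of $e$. So $O_1=-O_1$ and $H(1,\cdot)$ is odd. For the zero solution,
$$\xi=\frac{2h_j-\psi(\theta-j\pi)}{3h_j}.$$
Along each path this decreases from $2/3$ and crosses $0$ once. The crossing occurs in the first half, because $\psi(\pi/2)>2h_j$. Hence $0\in O_1$.

By (F4), the degree at $\lambda=0$ is odd. So (11) has a good solution with $\lambda=0$ that starts in $\Lambda$. By the choice of $K$ and (8), it coincides on $[0,N\pi]$ with the true closed-loop solution for as long as $r\ge2$. It has $r>9$ at each $\theta=j\pi$. By (8), $r$ changes by less than $2\pi<7$ before the next multiple of $\pi$. Induction on $j$ gives $r>2$ on all of $[0,N\pi]$, as required. ∎

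**Remark 5.3.** By Lemma 5.1, Theorems 4.2 and 4.3 are both false for $n=3$, and the rank four in Theorem 3.5 cannot be lowered to three. A clock removes the difficulty. One can use the expert of Lemma 5.1 until time $\max_iT_i$, and then blend smoothly into $k_0$.

**Remark 5.4.** The proof uses the bound $|\tanh x_3|<1$, which makes the image of $\Phi$ a slab. We do not know whether an obstruction exists for the unconstrained triple integrator.

## 6. Examples

### 6.1. Quadrotor

In the flat coordinates used in [1], the position dynamics consist of three triple integrators, so $n=9$ and $g$ has rank three. By Theorem 3.5 and Remark 3.7, every simple set of demonstrations of this linear model is reproduced by a smooth, time-invariant, globally stabilizing controller. The demonstrations may come from different pilots.

### 6.2. Ball and beam

The ball and beam considered in [1] is not feedback linearizable. With positive constants $\bar b$ and $\bar g$, it has
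$$f=x_2\partial_1+\bar b(x_1x_4^2-\bar g\sin x_3)\partial_2+x_4\partial_3,\qquad g=\partial_4.$$
We compute
$$[g,f]=2\bar bx_1x_4\partial_2+\partial_3,\qquad[g,[g,f]]=2\bar bx_1\partial_2,\qquad[f,x_1\partial_2]=x_2\partial_2-x_1\partial_1.$$
So the Lie rank is four where $x_1\ne0$. For an analytic system the Lie rank is constant along trajectories [20], and every state can be steered off $\{x_1=0\}$. Hence the rank is four everywhere.

Let $\Omega$ be the region of attraction of any smooth stabilizing controller. By Theorem 3.5 and Remark 3.8, every simple set of demonstrations in $\Omega$ that avoids $\{x_2=x_4=\sin x_3=0\}$ is reproduced by a smooth time-invariant controller on $\Omega$ whose region of attraction is all of $\Omega$.
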